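# A Short Hardness Proof for Learning Task Dependencies from Real-Time Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

When a real-time system is available only as a black box, the dependencies among its tasks must be inferred from execution traces. Feng, Wang, Zheng, Kanajan and Seshia formulated this as the problem of finding all most specific dependency functions that match a trace. They proved it *NP*-hard by a two-stage reduction from Boolean satisfiability.

We give a shorter proof, by a one-stage reduction from vertex cover. It needs only three tasks and one message in each period. Like the original, the reduction reads through the returned set, which can be exponentially large. The same argument shows that finding a single most specific hypothesis with the fewest links between tasks is also *NP*-hard.

## 1. Introduction

An engineer who integrates black box components can record when tasks run and when messages cross the bus, but may not know who sent a message or who received it. Timing analysis needs this missing information. Feng et al. [2] proposed to recover it by generalization from examples, in the style of Mitchell [8]. Their main complexity result [2, Theorem 1] is that computing the most specific hypotheses for a trace is *NP*-hard. This is their reason for turning to a heuristic.

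Their proof is the only one we know of. It first splits the clauses of a formula, using fresh variables, until each clause is purely positive or purely negative. It then builds two kinds of periods, with messages flowing into and out of a special task. Finally, it decodes truth values from the directions of the learned dependencies, with the top of the dependency lattice signalling a conflict. Quoting the hardness of monotone satisfiability [4] would remove the first of these steps, but not the others.

In this paper, we show that one kind of period suffices and that directions need not be decoded at all. A message with two possible senders forces a hypothesis to select at least one of them. The selected tasks therefore form a vertex cover, and it remains only to count them. We use no lemma or theorem of [2]. The only outside result we need is the *NP*-completeness of vertex cover [7].

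The ingredients have precedents. Our period is the one that [2] builds for a positive clause with two literals. Haussler [6] used set cover to show that shortest consistent conjunctions are hard to find, and observed that the boundary of a version space can be exponentially large. Gunopulos et al. [5] related maximally specific sentences to hypergraph transversals. Closest to our viewpoint, Fyson et al. [3] expressed the choice of a node's parents from infection traces as a set cover problem. Angluin et al. [1] proved hardness for a related network inference problem. Our contribution is to apply the covering argument to the problem of [2].

## 2. The Learning Problem

This section recalls the setting of [2].

### 2.1. Model of Computation

A system has a finite set $T$ of tasks and runs in periods. Within a period, each task executes at most once, and each ordered pair of tasks carries at most one message. A trace $I$ records, period by period, when each task and each message starts and ends. It does not name senders or receivers.

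A pair of tasks $(s,r)$ is a *candidate* for a message if both execute in the period of that message, $s$ ends before the message starts, and $r$ starts after it ends.

### 2.2. Basic Definitions

**Definition 1 (Hypotheses).** A hypothesis is a function $d : T \times T \to V$, where

$$V = \{\parallel,\ \rightarrow,\ \leftarrow,\ \leftrightarrow,\ \rightarrow^?,\ \leftarrow^?,\ \leftrightarrow^?\}.$$

The value $d(s,r) = {\parallel}$ records no dependency. The values $\rightarrow$ and $\leftarrow$ say that whenever $s$ executes, it determines $r$ or depends on $r$, respectively. The value $\leftrightarrow$ says both. A question mark weakens "whenever" to "possibly."

**Definition 2 (Specificity).** The set $V$ carries a lattice order $\sqsubseteq$, in which lower means more specific. We need only that $\parallel$ is the least element, that ${\rightarrow} \sqsubseteq {\rightarrow^?}$, and that ${\leftarrow} \sqsubseteq {\leftarrow^?}$. Hypotheses are compared entry by entry.

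**Definition 3 (Matching).** A hypothesis $d$ matches a period if both of the following hold:

- The messages can be assigned distinct candidates $(s,r)$, each with ${\rightarrow} \sqsubseteq d(s,r)$ and ${\leftarrow} \sqsubseteq d(r,s)$.
- If $s$ executes in the period and $d(s,r) \in \{\rightarrow, \leftarrow, \leftrightarrow\}$, then $r$ also executes in it.

It matches a trace if it matches every period.

Matching is described in words in [2], and Definition 3 spells that description out. Our proofs do not depend on the details. They use only two immediate consequences, both about a period with a single message:

- **(M1)** If $d$ matches the period, then $d(s,r) \neq {\parallel}$ for some candidate $(s,r)$.
- **(M2)** If $d$ takes only the values $\parallel$, $\rightarrow^?$, $\leftarrow^?$, and some candidate $(s,r)$ has $d(s,r) = {\rightarrow^?}$ and $d(r,s) = {\leftarrow^?}$, then $d$ matches the period.

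Both agree with the usage in [2]. Its Section 2.2 requires (M1). For (M2), its Section 3.1 accepts a conditional arrow as the explanation of a message, and its Section 3.3 shows that $\parallel$ does not constrain the order of execution.

### 2.3. Problem Formulation

**Definition 4 (Learning problem).** Given $T$ and $I$, find a set $D^*$ of hypotheses with two properties:

1. *Correctness.* Every $d \in D^*$ matches $I$.
2. *Completeness.* For every $d'$ that matches $I$, some $d \in D^*$ satisfies $d \sqsubseteq d'$.

This is Definition 6 of [2]. The *most specific hypotheses* are the minimal ones among those that match $I$. Since there are finitely many hypotheses, they form a solution. Our argument applies to every solution.

We use "*NP*-hard" for this problem in the same sense as the proof in [2]. An *NP*-complete problem is decided by building one trace in polynomial time, calling the learner once, and applying a polynomial-time test to each returned hypothesis. In particular, a polynomial-time learner would imply $P = NP$.

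## 3. The Reduction

A *vertex cover* of a simple graph $G = (U,E)$ is a subset of $U$ that contains an endpoint of every edge. Let $\mathrm{vc}(G)$ be the least size of a vertex cover. Given $G$ and an integer $k$, deciding whether $\mathrm{vc}(G) \le k$ is *NP*-complete [7].

### 3.1. Edge-Guided Construction

The tasks are the vertices of $G$ and one new task $\tau$. For each edge $uv$, the trace $I_G$ has one period in which the following occur in order, without overlap:

$$\text{task } u,\qquad \text{task } v,\qquad \text{a message},\qquad \text{task } \tau .$$

The candidates for this message are exactly $(u,\tau)$ and $(v,\tau)$.

To a hypothesis $d$ we associate the set of vertices

$$S(d) = \{\, v \in U : d(v,\tau) \neq {\parallel} \,\}.$$

To a set $C \subseteq U$ we associate the hypothesis $d_C$ with

$$d_C(v,\tau) = {\rightarrow^?} \quad\text{and}\quad d_C(\tau,v) = {\leftarrow^?} \qquad (v \in C),$$

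and with $\parallel$ in all other entries.

### 3.2. A Simple Example

Let $G$ be the path with edges $ab$ and $bc$. The two periods are $(a, b, m_1, \tau)$ and $(b, c, m_2, \tau)$. The cover $\{b\}$ gives this hypothesis:

| $d_{\{b\}}$ | $a$ | $b$ | $c$ | $\tau$ |
|---|---|---|---|---|
| $a$ | $\parallel$ | $\parallel$ | $\parallel$ | $\parallel$ |
| $b$ | $\parallel$ | $\parallel$ | $\parallel$ | $\rightarrow^?$ |
| $c$ | $\parallel$ | $\parallel$ | $\parallel$ | $\parallel$ |
| $\tau$ | $\parallel$ | $\leftarrow^?$ | $\parallel$ | $\parallel$ |

It matches the trace by attributing both messages to $b$. It is not most specific, because it still matches when its question marks are erased. This does no harm: passing to a more specific hypothesis can only shrink $S(d)$. For this reason, the proof below never has to identify the most specific hypotheses.

## 4. Properties of the Learning Problem

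**Theorem 1 (*NP*-hard).** Computing the most specific hypotheses of a trace is *NP*-hard in the sense of Section 2.3, even if every period contains just three tasks and one message.

*Proof.* Build $I_G$, which takes polynomial time, and let $D^*$ be any solution for it.

1. *For every $d \in D^*$, the set $S(d)$ is a vertex cover.* By correctness, $d$ matches the period of each edge $uv$. By (M1), $u$ or $v$ lies in $S(d)$.

2. *Every vertex cover $C$ contains $S(d)$ for some $d \in D^*$.* Each edge has an endpoint in $C$, so $d_C$ matches each period by (M2). By completeness, some $d \in D^*$ satisfies $d \sqsubseteq d_C$. Since $\parallel$ is the least value, $S(d) \subseteq S(d_C) = C$.

Hence $\mathrm{vc}(G) \le k$ if and only if some $d \in D^*$ has $|S(d)| \le k$. □

This completes the proof of the theorem of [2]. Its two steps also give two further facts. The first is that the returned set can be long, as happens for other version spaces [6].

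**Theorem 2 (Output size).** For every $n \ge 1$, there is a trace with $2n+1$ tasks and $n$ periods for which every solution has at least $2^n$ members.

*Proof.* Let $G$ consist of $n$ disjoint edges. Choosing one endpoint of each edge gives $2^n$ vertex covers, none of which properly contains a vertex cover. By steps 1 and 2, each of them equals $S(d)$ for some $d \in D^*$. □

The second fact is that the hardness does not come from this length alone. It persists, under ordinary polynomial-time Turing reductions, when only one hypothesis is requested. Call a set $\{s,r\}$ of tasks a *link* of $d$ if $d(s,r) \neq {\parallel}$ or $d(r,s) \neq {\parallel}$.

**Theorem 3 (Sparsest hypothesis).** Finding one most specific hypothesis with the fewest links is *NP*-hard, even if every period contains just three tasks and one message.

*Proof.* Let $D^*$ be the set of most specific hypotheses of $I_G$. By step 1, every $d \in D^*$ has at least $|S(d)| \ge \mathrm{vc}(G)$ links. For a smallest vertex cover $C$, step 2 gives some $d \in D^*$ with $d \sqsubseteq d_C$. Every link of this $d$ is a link of $d_C$, and $d_C$ has $\mathrm{vc}(G)$ links. The requested hypothesis therefore has exactly $\mathrm{vc}(G)$ links, which can be counted in polynomial time. □

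The remaining theorems of [2] concern its particular learning algorithm, and we neither use nor reprove them.[^1]

[^1]: One of them needs a caution. Theorem 4 of [2] is used there to conclude that keeping a single hypothesis suffices whenever the algorithm converges. This fails on the two periods $(a,b,m_1,\tau)$ and $(a,m_2,\tau)$. Without a bound, the hypothesis that attributes $m_1$ to $b$ is deleted as redundant after the second period. One hypothesis remains, and it has $d(b,\tau) = {\parallel}$. With bound 1, the two explanations of $m_1$ are merged at once, and $d(b,\tau) \neq {\parallel}$ from then on. The lemma preceding that theorem does not account for the deletion of redundant hypotheses.

## 5. Conclusion

We reproved the *NP*-hardness of learning the most specific task dependencies from a trace. The proof writes one period for each edge of a graph and applies each of the two requirements of the learning problem once. Correctness makes every returned hypothesis yield a vertex cover, and completeness makes one of these covers smallest. Clause splitting, messages in opposite directions, and the decoding of truth values are all unnecessary. The difficulty is already present when each period has one message, with a known receiver and two possible senders.
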